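# A Simple Algorithm for Sparse MAX-SAT and MAX-k-CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short elementary proof of the theorem of Chen and Santhanam on sparse MAX-SAT. Consider instances with $n$ boolean variables and at most $cn$ clauses (constraints), where $c\ge 1$ may depend on $n$. We solve them deterministically in time $2^{n(1-\mu)}$, up to a factor polynomial in the input size, with

- $\mu=\frac{1}{128c}$ for MAX-SAT in polynomial space,
- $\mu=\frac{1}{320\sqrt c}$ for MAX-SAT in exponential space,
- $\mu=\frac{1}{12ck^2}$ for MAX-$k$-CSP in polynomial space,
- $\mu=\frac{1}{60\sqrt{ck^3}}$ for MAX-$k$-CSP in exponential space.

Up to constants these bounds are theirs, and our contribution is the proof. One pass over the variables and a count of leaves replace their shrinkage and martingale analysis. The polynomial-space algorithms rely on no outside result. The exponential-space algorithms call Williams' algorithm, as the original ones do.

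**Keywords:** satisfiability algorithm, MAX-SAT, MAX-k-CSP, branching

## 1 Introduction

In MAX-SAT we are given $m$ clauses over $n$ variables, and we must satisfy as many of them as possible. Trying every assignment takes time $\tilde O(2^n)$, where $\tilde O$ hides factors polynomial in the input size. An algorithm has *savings* $\mu$ if it runs in time $\tilde O(2^{n(1-\mu)})$. For $m\le cn$, Chen and Santhanam [3] obtained savings $\Omega(1/c)$ in polynomial space, with no bound on the clause width.

Their proof weights each clause according to its width, and greedily restricts variables so that the total weight shrinks on average. It turns the logarithm of this weight into a supermartingale and applies a variant of Azuma's inequality. The branches that shrink enough are handed to a second branching algorithm, and the others to exhaustive search.

We prove their theorem without any of these steps. Throughout, $c\ge1$ is arbitrary and may grow with $n$.

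**Theorem 1.** *MAX-SAT with $n$ variables and at most $cn$ clauses can be solved deterministically in polynomial space and time $\tilde O(2^{n(1-\mu)})$, where $\mu=\frac1{128c}$.*

Our algorithm takes the variables in their given order, and either branches on each one or *postpones* it. A variable is postponed if each of its literals is in few unsatisfied clauses, and none of these clauses already contains a postponed variable. In the end the postponed variables do not interact, so they can be optimized separately. The analysis has two cases. A leaf with many postponed variables accounts for many assignments, so there are few such leaves. A leaf with few postponed variables is determined by a small subset of $\{1,\dots,n\}$, so there are few of these as well.

If we allow two postponed variables per clause, the leaves become MAX-2-SAT instances, to which Williams' algorithm [19] applies. The same two cases give the second theorem of [3].

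**Theorem 2.** *MAX-SAT with $n$ variables and at most $cn$ clauses can be solved deterministically in exponential space and time $\tilde O(2^{n(1-\mu)})$, where $\mu=\frac1{320\sqrt c}$.*

The proof of the third theorem of [3] is already short. We include that theorem because the same pass over the variables yields it.

**Theorem 3.** *Boolean MAX-$k$-CSP with $n$ variables and at most $cn$ constraints can be solved deterministically with savings $\frac1{12ck^2}$ in polynomial space, and with savings $\frac1{60\sqrt{ck^3}}$ in exponential space.*

As in [3], the algorithms also count optimal assignments and handle integer weights. Weights up to $W$ cost a factor $O(\log W)$ in polynomial space and $\mathrm{poly}(W)$ in exponential space. We do not revisit the separate result of [3] on threshold circuits.

### 1.1 Related work

Before [3], Dantsin and Wolpert [5] obtained savings $\Omega(1/(c\log c))$ in exponential space. In polynomial space, Kulikov and Kutzkov [10] obtained $2^{-O(c)}$. Sakai, Seto, and Tamaki [14] improved this to $\Omega(1/(c^2\log^2c))$, using the greedy restrictions of Santhanam [16]. With Teruyama [15] they reached $\Omega(1/(c\log c))$. Alman, Chan, and Williams [1] later gave a randomized algorithm with savings $\Omega(1/(c^{1/3}\log^{7/3}c))$, based on fast multiplication of exponentially large matrices.

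Two preprints of October 2026 [4, 13] give subexponential algorithms for 3-SAT. Building on [4], Majdoddin [12, Proposition 3.11] solves MAX-$k$-SAT in time $2^{O(km/\sqrt{\log m})}$. Koana, Kumabe, and Nederlof [8, Theorem 2.2] record a polynomial-space version for deciding sparse CSPs. For constant $c$ and $k$ the bound of [12] is asymptotically far better than ours, and we claim no record running time. That bound, however, gives nothing once $ck$ is much larger than $\sqrt{\log n}$. Theorem 1 saves a superpolynomial factor for every $c=o(n/\log n)$ and every width. We know of no earlier proof covering this range other than that of [3].

Our proof borrows several ideas. The plan of reducing to width one, or to width two and then calling Williams' algorithm, is from [3]. Bounding a search tree by showing that one kind of branch is rare on each path is familiar from the sparsification lemma [7] and from Schuler's width reduction [17]. It also appears in the last stage of the proof in [3]. Setting variables aside during a sequential pass recalls Beck's algorithm for the local lemma [2], and the exponential charges in Section 3.2 are in the style of Erdős and Selfridge [6]. Lemma 2 is a Turán-type bound for hypergraphs, of the kind proved by Spencer [18].

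It is also standard to enumerate the variables outside an independent set of the interaction graph; see Kutzkov [11] for a recent use. This alone cannot prove Theorem 1, because one wide clause can make that graph complete. Our postponed set therefore depends on the branch.

### 1.2 Organization of the paper

Section 2 fixes notation and states two tools. Section 3 treats MAX-SAT, starting with the proof of Theorem 1, which needs only Lemma 1. Section 4 treats MAX-$k$-CSP, and Section 5 lists open questions.

## 2 Preliminaries

### 2.1 MAX-SAT, MAX-k-SAT, MAX-k-CSP

The variables $x_1,\dots,x_n$ are boolean. A MAX-SAT instance is a list of *clauses*, each an OR of *literals* $x_i$ or $\neg x_i$. Clauses may be repeated. After removing tautologies and duplicate literals, we may assume that no variable occurs twice in a clause. In MAX-$k$-SAT every clause has *width* at most $k$, that is, at most $k$ variables. In MAX-$k$-CSP the clauses are replaced by *constraints*, which are arbitrary boolean functions of at most $k$ variables. They are given in any form that can be evaluated in polynomial time.

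An instance of width at most one is solvable in polynomial time: give each variable a value that satisfies the most of its own clauses or constraints.

### 2.2 A counting bound

**Lemma 1.** *Fewer than $2^{0.84n}$ subsets of $\{1,\dots,n\}$ have size at most $n/4$.*

*Proof.* We have $\sum_{j\le n/4}\binom nj\le\sum_{j=0}^n\binom nj2^{n/4-j}=2^{n/4}(3/2)^n$, and $\log_2(3/2)<0.59$. □

### 2.3 A known algorithm for MAX-2-CSP

The following result is used only for the exponential-space bounds.

**Theorem 4 ([19, 9]).** *Given a MAX-2-CSP instance with $n$ variables and $m$ constraints, with positive integer weights at most $W$, the optimum and the number of optimal assignments can be computed deterministically in exponential space and time $\mathrm{poly}(n,m,W)\cdot2^{0.8n}$.*

An optimal assignment can then be found by fixing the variables one at a time.

## 3 MAX-SAT and MAX-k-SAT

### 3.1 A polynomial-space algorithm for MAX-SAT

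Let $d=8c$. The algorithm visits $x_1,\dots,x_n$ in order, and each visited variable is either assigned or postponed. At any moment we say that

- a clause is *live* if the values assigned so far make none of its literals true;
- a live clause is *marked* if it contains a postponed variable;
- a literal is *heavy* if it occurs in a marked clause, or in at least $d$ live clauses.

The algorithm is the call Scan$(1)$.

> **Scan$(i)$**
>
> 1. If $i>n$, we are at a *leaf*. Solve the remaining instance on the postponed variables.
> 2. Otherwise, if neither $x_i$ nor $\neg x_i$ is heavy, postpone $x_i$ and call Scan$(i+1)$.
> 3. Otherwise, let $\ell\in\{x_i,\neg x_i\}$ be heavy, preferring $x_i$ if both are. Call Scan$(i+1)$ with $\ell=1$ (the *heavy branch*) and with $\ell=0$, and return the better assignment.

For a leaf $L$, let $u(L)$ be the number of postponed variables, and let $h(L)$ be the number of heavy branches on the path to $L$. Two facts hold however "heavy" is defined. First, every assignment is consistent with exactly one leaf, so

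$$\sum_L2^{u(L)}=2^n. \tag{1}$$

Second, a leaf is determined by the set of indices $i$ at which its path takes the heavy branch, since this set lets us replay the algorithm. By Lemma 1,

$$\#\{L: h(L)\le n/4\}<2^{0.84n}. \tag{2}$$

**Theorem 5 (Theorem 1 restated).** *On instances with at most $cn$ clauses, Scan solves MAX-SAT in polynomial space and time $\tilde O(2^{n-n/(128c)})$.*

*Proof.* No variable of a marked clause can be postponed, so a live clause never contains two postponed variables. The instance at each leaf therefore has width at most one, and step 1 takes polynomial time. The recursion has depth $n$, so the algorithm uses polynomial space and polynomial time per leaf. It is correct because the leaves cover all assignments. It remains to count the leaves.

Consider the path to a leaf $L$. Each postponement marks fewer than $2d$ clauses, so at most $2d\,u(L)$ clauses are ever marked on this path. Each heavy branch satisfies a marked clause or at least $d$ live clauses, and a satisfied clause never becomes live again. Hence

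$$h(L)\le 2d\,u(L)+\frac{cn}{d}=2d\,u(L)+\frac n8 .$$

Let $t=n/(16d)=n/(128c)$. By (1), at most $2^{n-t}$ leaves have $u(L)\ge t$. Every other leaf has $h(L)\le n/4$, so by (2) there are fewer than $2^{0.84n}\le2^{n-t}$ of them. The total is at most $2\cdot2^{n-t}$. □

### 3.2 An exponential-space algorithm for MAX-SAT

To allow $r$ postponed variables per clause, we change only the meaning of "heavy". This gives the general reduction stated in [3, Theorem 10].

**Theorem 6.** *Fix an integer $r\ge1$ and a real $0<\delta\le1$. Suppose that MAX-$r$-SAT, with any number of clauses, has an algorithm with savings $\delta$. Then MAX-SAT with at most $cn$ clauses has an algorithm with savings $\delta/(16q)$, where $q=\lceil(8c)^{1/r}\rceil$.*

*Proof.* Give a live clause with $j$ postponed variables the *charge* $q^j$. Call a literal heavy if the live clauses containing it have total charge at least $q^r$. Run Scan with this definition. A live clause with $r$ postponed variables makes all its literals heavy, so it never receives another. Thus each leaf $L$ is a MAX-$r$-SAT instance, which we solve in time $\tilde O(2^{(1-\delta)u(L)})$.

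Follow the total charge of the live clauses along the path to $L$. It starts at no more than $cn$ and is never negative. A postponement multiplies by $q$ some charges whose sum is below $2q^r$, so it adds less than $2q^{r+1}$. A heavy branch removes at least $q^r$, and the other branch adds nothing. Therefore $q^rh(L)\le 2q^{r+1}u(L)+cn$, and since $q^r\ge 8c$,

$$h(L)\le2q\,u(L)+\frac n8 .$$

Let $t=n/(16q)$. Leaves with $u(L)<t$ have $h(L)\le n/4$. Applying (1) to the leaves with $u(L)\ge t$, and (2) to the rest, we get

$$\sum_L2^{(1-\delta)u(L)}\le2^{-\delta t}\cdot2^n+2^{0.84n}\cdot2^{t}\le2\cdot2^{n-\delta t}.$$

The last step uses $(1+\delta)t\le n/8<0.16n$. □

*Proof of Theorem 2.* By Theorem 4, we may take $r=2$ and $\delta=1/5$ in Theorem 6. Then $q\le\sqrt{8c}+1\le4\sqrt c$, so the savings is at least $1/(320\sqrt c)$. □

## 4 MAX-k-CSP

Assigning one variable need not satisfy a general constraint. We therefore treat every constraint as live throughout, and a single set of postponed variables serves all branches.

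**Lemma 2.** *Fix $r\ge1$ and let $q=\lceil(2ck)^{1/r}\rceil$. Given at most $cn$ constraints of width at most $k$ on $n$ variables, one can find in polynomial time a set $U$ of at least $n/(4kq)$ variables such that each constraint has at most $r$ variables in $U$.*

*Proof.* Start with $U=\emptyset$. A constraint with $j$ variables in $U$ has charge $q^j$, and the *load* of a variable is the total charge of the constraints containing it. Visit the variables in order, and add a variable to $U$ if its current load is below $q^r$. As before, no constraint gets more than $r$ variables in $U$.

Each addition raises the total charge by less than $q^{r+1}$, so the final total is at most $cn+q^{r+1}|U|$. Loads never decrease, so every variable outside $U$ ends with load at least $q^r$. Each charge is counted in at most $k$ loads. Hence

$$(n-|U|)\,q^r\le k\,(cn+q^{r+1}|U|).$$

Since $q^r\ge2ck$, this gives $n-|U|\le n/2+kq|U|$. Thus $|U|\ge n/(2+2kq)\ge n/(4kq)$. □

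*Proof of Theorem 3.* Find $U$ by Lemma 2, and enumerate the assignments to the other variables. Each one leaves a MAX-$r$-CSP instance on $U$. If these instances are solved with savings $\delta$, the total time is $\tilde O(2^{n-\delta|U|})$, so the savings is at least $\delta/(4kq)$.

For polynomial space, take $r=1$ and $\delta=1$. Then $q\le3ck$, and the savings is at least $1/(12ck^2)$. For exponential space, take $r=2$ and $\delta=1/5$ by Theorem 4. Then $q\le3\sqrt{ck}$, and the savings is at least $1/(60\sqrt{ck^3})$. □

**Weights and counting.** Suppose the clauses or constraints have positive integer weights at most $W$, where $W\ge 2$. In all four algorithms we build the same search tree as before, ignoring the weights. Its leaves partition the assignments, so we count optimal assignments by adding the counts of the leaves that attain the overall optimum. At a leaf of width one, we compare the weights gained by the two values of each remaining variable. If $s$ variables are tied, the leaf has $2^s$ best assignments. Weights are only added and compared, which costs a factor $O(\log W)$. At a leaf of width two we use Theorem 4, which costs a factor $\mathrm{poly}(W)$.

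## 5 Open questions

The number of leaves in Theorem 5 is optimal up to the constant in the savings. To see this, let $c$ be an integer and split the variables into blocks of size $c+1$. For each pair $x,y$ in a block, include the clauses $x\vee y$ and $\neg x\vee\neg y$. This gives $cn$ clauses. A restriction of width at most one leaves at most one variable of each block unassigned. So at least $2^{n-n/(c+1)}$ such restrictions are needed to cover all assignments.

Is there a comparably elementary polynomial-space algorithm that does more work at the leaves and has savings $c^{-1+\varepsilon}$, for some fixed $\varepsilon>0$? It would also be interesting to adapt Scan to depth-2 threshold circuits, where one literal no longer suffices to eliminate a gate.
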